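\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{qu}{Question}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Er}{\operatorname{Er}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{On minimal order phase-type fitting\\ of arbitrarily many moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest phase-type distribution with prescribed moments is known for two
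moments and, within the acyclic class, for three. We study any number $k$ of
moments.

For each {\bf fixed} $k$, a minimal acyclic fit can be found among chains of at
most $k(k+1)$ Erlang blocks, in time polynomial in its order and in the length of
the data. When $k$ is part of the input, the problem is {\bf NP-hard}, with or
without cycles. It is even NP-hard to decide whether one phase can be saved in a
given Coxian representation with rates $1$ and $2$. Consequently the {\bf minimal
positive realization problem} for continuous time scalar systems is NP-hard.
Finally, when cycles are allowed, the minimal order (written in binary) {\bf cannot
be approximated within a factor $1+c\log k$} in polynomial time, for some absolute
$c>0$, unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\noindent{\bf keywords:} phase-type distribution; method of moments; minimal order;
admissible Pad\'e approximation; positive realization; ladder height; NP-hardness

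\section{Introduction}

{\bf Motivation:} Ruin probabilities and waiting time distributions become explicit
once the claims, or their ladder heights, are replaced by a {\bf phase-type}
distribution with the same first moments. Such a replacement is automatically
{\bf admissible}, meaning that its density is nonnegative, whereas a Pad\'e
approximation need not be. The cost of every later computation depends on the number
of phases, so one wants as few as possible.

For two moments the optimum follows from the theorem of Aldous and Shepp \cite{AS}.
For three, Bobbio, Horv\'ath and Telek \cite{BHT} found it within the acyclic
class, and Yu, Zhu and Weng \cite{YZW} recently proved a sharp three moments
inequality which allows cycles. Johnson and Taaffe \cite{JT} fit any number of
moments, but not with minimal order. Avram, Horv\'ath and Pistorius \cite{AHP}
point to this gap and ask, as their first question, what prevents progress beyond
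three moments. We take up the following form of that question.

\begin{qu}\label{q:1}
Is there an efficient method which fits any number of moments with the minimal, or
nearly minimal, number of phases?
\end{qu}

\head{The order of a phase-type distribution.} With enough moments, fitting a
phase-type distribution amounts to finding its smallest representation. This is a
long-standing problem in applied probability \cite{OC93,OC99} and, under the name of
{\bf minimal positive realization}, in systems theory \cite{Ben}. The available
methods use nonlinear programming or numerical search \cite{HZ,TH}. One source of
trouble is that the best representation may use rates which do not appear in the
density.

\begin{ex}\label{ex:1}
With $u=s+1$, consider the Laplace transform
\[
f^*(s)=\frac{1+u-u^2+u^3-u^4+u^5+u^6}{3u^7}
      =\frac{1+2u+2u^6+u^7}{6u^7}\cdot\frac{2}{s+2}.
\]
The density is a polynomial times $e^{-t}$. The second expression represents it
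with seven phases of rate $1$ and one of rate $2$. Remark \ref{r:ex} shows that
seven phases are not enough, and that every representation with eight has the
eigenvalue $-2$.
\end{ex}

We will see that choosing many such {\bf hidden rates} is as hard as satisfying a
Boolean formula.

\head{Related hardness results.} NP-hardness is known for minimizing probabilistic
automata with several letters \cite{KW}, for the nonnegative inverse eigenvalue
problem \cite{BC}, and for detecting zeros or negative values of linear recurrences
and exponential polynomials \cite{BP,BDJB}. The first uses an alphabet, the second
prescribes the whole spectrum, and the third concerns functions not known to be
densities. To our knowledge, no hardness result was available for the order of a
given phase-type distribution, or for minimal order moment fitting.

\head{Contents and contributions.} Section \ref{s:bg} collects the background.
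Section \ref{s:fix} treats a fixed number of moments in the acyclic class. By
combining classical reductions, Theorem \ref{t:fix} gives an exact algorithm there.
The other three sections contain the main results, which answer Question \ref{q:1}
in the negative unless $\mathrm P=\mathrm{NP}$.

Theorem \ref{t:np} in Section \ref{s:np} shows that computing the minimal order is
NP-hard, with or without cycles, even for transforms with a single real pole. This
persists for the ladder heights of the Cram\'er--Lundberg model; see Corollary
\ref{c:lad}. Theorem \ref{t:pade} in Section \ref{s:pade} shows that, with complex
poles, it is already NP-hard to decide whether an admissible Pad\'e approximation
is phase-type of its own order.

Theorem \ref{t:apx} in Section \ref{s:apx} shows that, when cycles are allowed, the
minimal order is NP-hard to approximate within any constant factor, and even within
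a factor logarithmic in the number of moments. The orders in that theorem are
exponentially large, while those in Theorems \ref{t:np} and \ref{t:pade} are
polynomial in the size of the input.

\section{Phase-type background}\label{s:bg}

A {\bf phase-type representation of order $n$} consists of a probability row vector
$\alpha$ and a nonsingular $n\times n$ subgenerator $A$. The absorption time $X$ of
the corresponding Markov chain has density and Laplace transform
\begin{equation}\label{e:rep}
f(t)=\alpha e^{At}b,\qquad f^*(s)=\alpha(sI-A)^{-1}b,
\end{equation}
where $b=-A\mathbf 1$. The representation is {\bf acyclic} if $A$ is triangular for
some ordering of the states. The order of a mixture or a convolution is at most the
sum of the orders. We write $\Er(n,\rho)$ for the Erlang law with $n$ phases of
rate $\rho$.

By a theorem of Cumani \cite{Cu}, every acyclic law of order $n$ has a {\bf Coxian}
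form. That is, it is a mixture of the laws of
\begin{equation}\label{e:cox}
x_1E_1+\dots+x_jE_j,\qquad 1\le j\le n,
\end{equation}
where $x_i>0$ and the $E_i$ are independent standard exponential variables.

A {\bf positive realization} is a representation \eqref{e:rep} in which we only ask
that $\alpha$, $b$ and the off-diagonal entries of $A$ be nonnegative. Suppose that
such an $A$ is irreducible, that its eigenvalues have negative real parts, and that
$f^*(0)=1$. Then $v=-A^{-1}b$ is positive, and conjugation by
$\operatorname{diag}(v)$ gives a phase-type representation of the same order.

For $m=(m_1,\dots,m_k)$, let $\ord(m)$ be the least order of a phase-type law with
these moments, and $\ord_a(m)$ the least order of an acyclic one. We put $m_0=1$.
Both orders are finite when $m$ comes from a density on $(0,\infty)$ \cite{JT},
which we assume throughout. Inputs to algorithms are rational and written in binary.

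\begin{rem}\label{r:det}
Two densities whose transforms are rational of degree at most $n$ coincide if their
first $2n-1$ moments do. Indeed, the difference of the transforms has a numerator
of degree less than $2n$ with a zero of order $2n$.
\end{rem}

\section{A fixed number of moments: chains of Erlang blocks}\label{s:fix}

Consider the following equation in the unknowns $p_i\ge0$, $x_{il}>0$ and
$n_{il}\ge0$, with $n_{11}\ge1$:
\begin{equation}\label{e:chain}
\boxed{\ \sum_{j=0}^k\frac{m_jz^j}{j!}\equiv
\sum_{r=1}^{k+1}p_r\prod_{i=1}^{r}\prod_{l=1}^{k}(1-x_{il}z)^{-n_{il}}
\pmod{z^{k+1}}.\ }
\end{equation}
For integer $n_{il}$, the right side is the moment generating function of a Coxian
law of order $\sum n_{il}$, with at most $k(k+1)$ Erlang blocks and $k+1$ exits.

\begin{thm}\label{t:fix}
a) $\ord_a(m)$ is the least value of $\sum n_{il}$ over the solutions of
\eqref{e:chain} with integer $n_{il}$.

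b) For fixed $k$, a minimal acyclic fit, with algebraic parameters, can be computed
in time polynomial in $\ord_a(m)$ and in the length of $m$.

c) For fixed $k$, an integer $\nu$ with $\nu\le\ord_a(m)\le\nu+(k+1)^3/2$ can be
computed in time polynomial in the length of $m$ alone.
\end{thm}

\head{Proof:} a) Take a minimal acyclic fit in the form \eqref{e:cox}. By
Carath\'eodory's theorem we may keep the $k$ moments and use at most $k+1$ of the
indices $j$. These indices cut the chain into segments. The first $k$ cumulants of a
segment depend only on the first $k$ power sums of its $x_i$.

We now use the argument behind the degree principle for symmetric polynomials
\cite{Ti}. The nonnegative vectors with the same length and the same $k$ power sums
as a given segment form a compact set. Choose one which maximizes the $(k+1)$-th
power sum. If it had $k+1$ distinct positive entries, the Jacobian of the first
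$k+1$ power sums in these entries would be a nonzero multiple of a Vandermonde
determinant, and the last power sum could be increased. So it has at most $k$
distinct positive entries. Doing this in every segment and dropping the zero entries
gives a solution of \eqref{e:chain} with no more phases. The converse was noted
above.

b) Equation \eqref{e:chain} is a polynomial system in $p,x,n$, whose degree and
number of variables depend only on $k$. For such systems, deciding feasibility,
finding a solution and eliminating quantifiers take polynomial time \cite{BPR}. Try
the integer arrays $(n_{il})$ in order of increasing sum. At most
$(\ord_a(m)+1)^{k(k+1)}$ arrays are tried.

c) Allow real $n_{il}$. By quantifier elimination, compute the least integer $\nu$
for which \eqref{e:chain} has a solution with $\sum n_{il}\le\nu$. By a),
$\nu\le\ord_a(m)$.

In such a solution, each gamma factor is the convolution of an Erlang law with
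$\lfloor n_{il}\rfloor$ phases and a gamma law of shape $\gamma\in[0,1)$. If
$\gamma>0$, the latter is the law of an exponential variable times an independent
$\mathrm{Beta}(\gamma,1-\gamma)$ variable. Gauss quadrature for the beta law
replaces it by a mixture of $\lceil(k+1)/2\rceil$ exponentials with the same $k$
moments. The resulting fit is acyclic, of order at most
$\nu+k(k+1)(k+2)/2\le\nu+(k+1)^3/2$.\eop

\section{Saving one phase is NP-hard}\label{s:np}

\begin{thm}\label{t:np}
From a 3-SAT formula one can compute in polynomial time an integer $n$ and a
rational Coxian representation of order $n+1$, with rates $1$ and $2$, whose density
$f$ is a polynomial times $e^{-t}$, such that:

a) if the formula is satisfiable, $f$ has a Coxian representation of order $n$;

b) otherwise, $f$ has no positive realization of order at most $n$.

\noindent Hence it is NP-hard to compute the minimal phase-type order, the minimal
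acyclic order, or the minimal order of a positive realization, of a given Coxian
law. Computing $\ord(m)$ or $\ord_a(m)$, with $k$ part of the input, is NP-hard too.
\end{thm}

The hidden rates are the zeros of a polynomial which multiplies both the numerator
and the denominator of $f^*$. The next lemma constrains this multiplier in every
realization, cyclic or not.

\begin{lem}\label{l:mult}
Let $u=s+\lambda$, and let $Q$ be a polynomial of degree less than $d$ with
$Q(0)\ne0$. Suppose that $Q(u)/u^d$ has a positive realization of order $n$. Then
there is a polynomial $M(u)=\sum c_ju^j$ of degree at most $n-d$, with positive
coefficients, such that $c_j^2\ge c_{j-1}c_{j+1}$ and $QM$ has nonnegative
coefficients.
\end{lem}

\head{Proof:} Delete the states which cannot be reached from the support of
$\alpha$, or from which the support of $b$ cannot be reached. Then $\alpha e^A$ and
$e^Ab$ are positive. Since
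\[
f(t+2)\ge(\alpha e^A)_i\,(e^{At})_{ij}\,(e^Ab)_j
\]
and $f$ is a polynomial times $e^{-\lambda t}$, the eigenvalues of $A$ have real
part at most $-\lambda$. Thus $B=-A-\lambda I$ is a possibly singular M-matrix:
$B=cI-B'$, where $B'\ge0$ has spectral radius at most $c$. In particular, the
nonzero eigenvalues of $B$ have positive real part. Therefore
\[
\det(uI+B)=u^{d'}M(u),
\]
where all zeros of $M$ lie in the open left half-plane, so that $M$ has positive
coefficients.

Holtz \cite{Ho} proved that, for an M-matrix, the averages of the principal minors
of sizes $0,1,2,\dots$ form a log-concave sequence; singular M-matrices follow by
continuity. The binomial coefficients are log-concave too, so
$c_j^2\ge c_{j-1}c_{j+1}$.

Next, $u^{d'}QM=u^d\,\alpha\adj(uI+B)\,b$. As $Q(0)M(0)\ne0$, we get $d'\ge d$, and
so $\deg M\le n-d$. Finally,
\[
\adj(uI+B)_{ij}=\sum_{S\not\ni i,j}u^{|S|}\adj(B_{S^c})_{ij},
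\]
where $B_{S^c}$ is the principal submatrix on the complement of $S$. Each $B_{S^c}$
is an M-matrix, and so has a nonnegative adjugate \cite[Ch.~6]{BeP}. Hence $QM$ has
nonnegative coefficients.\eop

There is a partial converse. Let $M=\prod_i(u+\nu_i)$ with all $\nu_i>0$, and
suppose that $QM=\sum_{j\le d}g_ju^j$ with all $g_j\ge0$. Then
\begin{equation}\label{e:conv}
\frac{Q(u)}{u^d}=\frac1{M(u)}\sum_{j\le d}\frac{g_j}{u^{d-j}}
\end{equation}
is, up to normalization, a Coxian transform of order $d+\deg M$, with rates
$\lambda+\nu_i$ and $\lambda$.

\begin{rem}\label{r:ex}
In Example \ref{ex:1}, a constant $M$ is impossible because $Q$ has negative
coefficients. For $M=c_0+c_1u$, the coefficients of $u^2$ and $u^3$ in $QM$ are
positive multiples of $c_1-c_0$ and $c_0-c_1$. So $M$ is a multiple of $u+1=s+2$.
\end{rem}

Thus log-concavity of $M$ is necessary, and real zeros are sufficient. These two
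conditions differ only by a constant: a polynomial with positive coefficients and
$c_j^2>4c_{j-1}c_{j+1}$ for all $j$ has only real zeros \cite{Ku}. The reduction
below is insensitive to that constant.

\head{Proof of Theorem \ref{t:np}:} {\em Step 1: a linear system.} Let the formula
have $r$ variables, and put $e=5r$. For unknowns $c_0,\dots,c_e$, set
$y_j=250^{j(j-1)/2}c_j$, so that
\begin{equation}\label{e:ratio}
\frac{c_j^2}{c_{j-1}c_{j+1}}=\frac{250\,y_j^2}{y_{j-1}y_{j+1}}.
\end{equation}
Give the $v$-th variable the index $5v-4$, and its negation the index $5v-2$. Impose
\begin{equation}\label{e:sys}
\begin{cases}
y_j=y_0&\text{if $j$ is not the index of a literal,}\\
y_i+y_j+y_l\ge50y_0&\text{for each clause, with literals $i,j,l$.}
\end{cases}
\end{equation}

Given a satisfying assignment, put $y_j=50$ at the true literals and $y_j=1$
elsewhere. Then \eqref{e:sys} holds, and all the ratios \eqref{e:ratio} are at least
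$5$. So $\sum c_ju^j$ has only negative real zeros.

Conversely, let $c\ge0$ solve \eqref{e:sys}, with $c_0>0$ and
$c_j^2\ge c_{j-1}c_{j+1}$. Every clause has a literal with $y_j\ge50y_0/3$. A
variable and its negation cannot both have this property, since
\[
y_{5v-4}\,y_{5v-2}\le250y_0^2<(50y_0/3)^2 .
\]
So the formula is satisfiable.

{\em Step 2: the numerator.} Write \eqref{e:sys} as $h$ inequalities
$\sum_{j=0}^e\ell_{ij}c_j\ge0$, with integers
$|\ell_{ij}|\le\Gamma:=50\cdot250^{e^2}$. Define
\[
Q(u)=(e+2)\Gamma^2\sum_{i=0}^hu^{(e+2)i}
+\sum_{i=1}^h\sum_{j=0}^e\ell_{ij}\,u^{(e+2)i-1-j},
\]
\[
d=(e+2)h+e+1,\qquad n=d+e,\qquad f^*(s)=\frac{Q(s+1)}{Q(1)(s+1)^d}.
\]
The coefficients of $Q$ are the rows of the system, separated by large entries. For
$M=\sum_{j\le e}c_ju^j$ and $1\le i\le h$,
\begin{equation}\label{e:row}
\text{the coefficient of $u^{(e+2)i-1}$ in $QM$ is }\sum_j\ell_{ij}c_j .
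\end{equation}

Now let $M$ have positive coefficients whose ratios are at most $\Gamma$. If
$\deg M=e$, every coefficient of $QM$ other than those in \eqref{e:row} involves a
large entry. If $\deg M=e+1$, every coefficient does. Such a coefficient is at least
\[
(e+2)\Gamma^2\min c_j-(e+1)\Gamma\max c_j>0 .
\]

{\em Step 3: conclusion.} Taking $M=(u+1)^{e+1}$ in \eqref{e:conv} shows that
$Q(1)>0$ and gives the representation of order $n+1$. If the formula is satisfiable,
the polynomial of Step 1, made monic, gives one of order $n$. If a positive
realization of order at most $n$ exists, Lemma \ref{l:mult} and \eqref{e:row} give a
solution of \eqref{e:sys} with $c_0>0$ and $c_j^2\ge c_{j-1}c_{j+1}$, so the formula
is satisfiable.

All the numbers involved have polynomial length. For the assertion on moments, take
$k=2n-1$ and use Remark \ref{r:det}.\eop

The approximations called Ramsay-type in \cite{AHP} fit the {\bf ladder height}
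density of the Cram\'er--Lundberg model, which is proportional to the survival
function of the claims. Its monotonicity does not help.

\begin{cor}\label{c:lad}
Computing $\ord(m)$ or $\ord_a(m)$, with $k$ part of the input, remains NP-hard when
$m$ consists of the moments of a ladder height density.
\end{cor}

\head{Proof:} In the construction take $u=s+\lambda$, replace $Q$ by $Q+u^{d-1}$,
and renormalize. This does not affect \eqref{e:row}, so b) still holds. The added
term $1/u$ needs no new phase in \eqref{e:conv}, because
\[
\frac1u=\sum_{i=1}^j\frac{\nu_1\cdots\nu_{i-1}}{(u+\nu_1)\cdots(u+\nu_i)}
+\frac{\nu_1\cdots\nu_j}{(u+\nu_1)\cdots(u+\nu_j)\,u},\qquad j=\deg M .
\]
So a) also holds.

The new density $f$ is proportional to $(1+p(t))e^{-\lambda t}$, where the
polynomial $p$ is nonnegative on $[0,\infty)$ and does not depend on $\lambda$.
Beyond the Cauchy bound $t_0$ for the zeros of $p-p'$, we have $p'\le p$. Choose an
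integer $\lambda\ge1+\max_{[0,t_0]}|p'|$ of polynomial length. Then $f$ is
decreasing, and it is the ladder height density of claims with survival function
$f(t)/f(0)$.\eop

\section{Pad\'e approximations which are phase-type of their own order}\label{s:pade}

Given $2n-1$ moments, a common method computes the $(n-1,n)$ Pad\'e approximation
and then searches for a phase-type representation of the same order \cite{TH}. When
the approximation has degree $n$, no hidden rates are involved. With complex poles
the search is nevertheless hard.

\begin{thm}\label{t:pade}
Let $\beta_1,\dots,\beta_{3r}\in(21/4,21/2)$ have sum $21r$, and put
\[
D(z)=(z-7)^r\prod_{j=1}^{3r}(z^2+\beta_j),\qquad f^*(s)=\frac{D(8)}{D(s+8)}.
\]
Then $f^*$ is a phase-type transform of degree $n=7r$. It has a phase-type
representation of order $n$ if and only if the $\beta_j$ can be split into $r$
triples of sum $21$. Hence it is NP-hard to decide whether the order of a phase-type
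law, given by its transform, equals the degree of that transform.
\end{thm}

The use of a multiple Perron root to force a partition is due to Borobia and Canogar
\cite{BC}. The trace inequality below is that of Loewy and London \cite{LL}, and the
companion matrix construction is a special case of a theorem of Laffey and \v Smigoc
\cite{LS}.

\head{Proof:} {\em Admissibility.} With $\tau_j=\pi/\sqrt{\beta_j}$,
\[
\frac1{z^2+\beta_j}=\frac{1+e^{-\tau_jz}}{z^2+\beta_j}\cdot
\frac1{1-e^{-2\tau_jz}}\cdot(1-e^{-\tau_jz}).
\]
The first factor is the transform of one positive arch of a sine. The second is the
transform of a positive measure with an atom at $0$. For any three indices,
$(z-7)^{-1}\prod(1-e^{-\tau_jz})$ is the transform of a function which is at least
$e^{7t}(1-7\max e^{-7\tau_j})>0$. So $f>0$ on $(0,\infty)$. By O'Cinneide's theorem
\cite{OC90}, a density which is positive on $(0,\infty)$, and whose rational
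transform has a unique pole of maximal real part, is phase-type.

{\em Necessity.} In a representation of order $n$, the matrix $A+8I$ has
characteristic polynomial $D$. Each irreducible diagonal block $C$ of this matrix
has a simple real eigenvalue of maximal real part, which must be $7$. So there are
$r$ blocks. Suppose that $C$ also carries the pairs $\pm i\sqrt{\beta_j}$, $j\in J$.
Its off-diagonal entries are nonnegative, so
\[
49-2\sum_{j\in J}\beta_j=\tr C^2\ge\sum_iC_{ii}^2\ge\frac{(\tr C)^2}{2|J|+1}
=\frac{49}{2|J|+1}.
\]
Thus $\sum_{J}\beta_j\le49|J|/(2|J|+1)$. The right side is strictly concave in $|J|$
and equals $21$ at $|J|=3$. Over the $r$ blocks, $|J|$ has average $3$ and the left
side has average $21$. Hence every $J$ is a triple of sum $21$.

{\em Sufficiency.} Take a triple of sum $21$, and put $y=z-1$. The three numbers
$1+\beta_j$ are less than $12$ and have sum $24$. Their elementary symmetric
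functions therefore satisfy $e_2\le192$ and $e_3\le12e_2$. Over this triple,
\[
\prod(z^2+\beta_j)=y^6+6y^5+36y^4+104y^3+(96+e_2)y^2+2e_2y+e_3 .
\]
Each coefficient is at most six times the preceding one. After multiplication by
$z-7=y-6$, all coefficients but the leading one are thus nonpositive, and the
constant term is negative. The companion matrix $C$ of the product, with ones above
the diagonal, is nonnegative and irreducible, and $(yI-C)^{-1}_{1,7}=1/\det(yI-C)$.
Since $y=s+7$, Section \ref{s:bg} applied to $C-7I$ gives a phase-type law of order
$7$. The convolution of these $r$ laws is $f$.

The splitting problem is 3-PARTITION, which is NP-complete \cite{GJ}.\eop

\section{The minimal order is hard to approximate}\label{s:apx}

Theorems \ref{t:np} and \ref{t:pade} leave open the possibility of coming within a
few phases of the optimum. We now exclude this for $\ord(m)$.

\begin{thm}\label{t:apx}
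There is an absolute constant $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, no
polynomial time algorithm, given the rational moments $m=(m_1,\dots,m_k)$ of a
finite mixture of Erlang laws, always returns a number between $\ord(m)$ and
$(1+c\log k)\ord(m)$. Here $k$ is part of the input and the output is written in
binary.
\end{thm}

Let the sets $S_1,\dots,S_K$ cover $\{1,\dots,U\}$, and let $\tau$ be the size of a
smallest subcover. We construct in polynomial time a vector $m$ and integers $P,N$,
with $k$ polynomial in $\sigma=U+K$, such that
\begin{equation}\label{e:gap}
\boxed{\ \frac{\tau PN}{300}\le\ord(m)\le3\tau PN.\ }
\end{equation}
It is NP-hard to approximate $\tau$ within half the natural logarithm of the size of
the instance \cite{DS}. So \eqref{e:gap} implies the theorem.

The idea is that a narrow peak far from the origin needs many phases, unless a cycle
of phases is run through repeatedly. A cycle also produces peaks at all shifts by its
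period, and the target tolerates these only for certain periods. Elements will
correspond to peaks and sets to periods. Cycles of prime lengths are a classical
device for automata with one letter \cite{SM,JMR}. The main work here is to prove
the lower bound for arbitrary Markov chains in continuous time, from moments alone.

\subsection{The moments}

Put $P=10^4\sigma^2$ and choose distinct primes $p_1,\dots,p_K$ in $(P,2P)$; there
are enough by Chebyshev's estimates. Define
\[
T=5000KP,\qquad L=(T+1)\bigl(2+UK(K+2)\bigr),\qquad H=T+U+24LP .
\]
Note that $UK<P$ and $T<P^2$. The element $v$ is given the position $a_v=T+v$. These
positions are distinct modulo each $p_l$. Let
\[
\cA=\{b\in\{1,\dots,H\}:\ b\equiv a_v \ (\mathrm{mod}\ p_l)
\text{ for some $l$ and some $v\in S_l$}\},
\]
and put $\cB=\cA\setminus\{a_1,\dots,a_U\}$ and $k=4|\cA|+2$. For a small $q=2^{-g}$,
let
\[
w=q^T,\qquad R=q^{-6L},\qquad N=q^{-10L},\qquad\varepsilon=q^{11L}.
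\]
The vector $m$ consists of the first $k$ moments of the law
\begin{equation}\label{e:target}
\mu=w\sum_{v=1}^U\Er(a_vN,N)+w'\sum_{b\in\cB}\Er(3R,3R/b)
+\frac{\varepsilon}{k+1}\sum_{j=1}^{k+1}\Er(1,1/j),
\end{equation}
where $w'\ge1/(2H)$ makes the total mass one.

\head{Convention.} The constants in $O(\cdot)$ depend neither on $q$ nor on the
representation under study, and are at most $2^{\mathrm{poly}(\sigma)}$. They come
from polynomials of degree at most $k$ with coefficients of polynomial length, from
moments of order at most $k$ of Erlang and geometric laws, and from one inverse
Vandermonde matrix of size $k+1$. We take for $g$ a sufficiently large polynomial in
$\sigma$. Every quantity $O(q)$ below is then as small as required, and $m$ is
computable in polynomial time.

An Erlang law with mean at most $H$ and at least $R$ phases has central moments
$O(R^{-2})=O(q^{12L})$ of orders $3,\dots,k$. We use this repeatedly.

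\subsection{From a cover to a representation}

Take a cover of size $\tau$, and assign each $v$ to one set of the cover containing
it. For a set $S_l$ of the cover, write $p=p_l$ and consider the measure
\begin{equation}\label{e:cycle}
\sum_{v\text{ assigned to }S_l}\ \ \sum_{b\ge1,\ b\equiv a_v\,(p)}
w\,q^{(b-a_v)/p}\,\Er(bN,N).
\end{equation}
Its weights are multiplied by $q$ when $b$ increases by $p$. It is therefore a
multiple of the absorption law of a cycle of $pN$ phases of rate $N$. A round is
survived with probability $q$, and the exit probabilities within a round are
proportional to the weights of $b=1,\dots,p$.

Add the measures \eqref{e:cycle} over the cover. The total weight at $a_v$ is
exactly $w$. The total weight $u_b$ at $b\in\cB$ is at most $Uq\le w'/2$. The terms
with $b>H$ have $(b-a_v)/p>12L$, and contribute $O(q^{12L})$ to each moment of order
at most $k$.

For each $b\in\cB$ add, with weight $w'-u_b$, a mixture of $\Er(R,R/b)$ and
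$\Er(4R,4R/b)$ with variance
\[
\frac{w'b^2/(3R)-u_b\,b/N}{w'-u_b}\in\Bigl[\frac{b^2}{3R},\frac{2b^2}{3R}\Bigr].
\]
This is possible, since the two laws have mean $b$ and variances $b^2/R$ and
$b^2/(4R)$. The components centered at $b$ now have the same total mass, mean and
variance as in \eqref{e:target}.

Finally add the last term of \eqref{e:target}. The moments of orders $0,\dots,k$ are
then correct up to $O(q^{12L})=O(q\varepsilon)$. We remove the error by changing the
$k+1$ weights of the exponentials. This is a Vandermonde system, and the new weights
are positive. The result fits $m$ exactly, with at most
\[
2\tau PN+5RH+k+1\le3\tau PN
\]
phases.

\subsection{From a representation to a cover}

Let $\xi$ be any chain with $n$ transient states whose absorption time $X$ has the
moments $m$. We may assume $n\le KPN$, since otherwise the lower bound in
\eqref{e:gap} holds. In particular $n=O(N)$.

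\begin{lem}\label{l:mom}
We have $\E[(1+X^2)\dist(X,\cA)^4]=O(\varepsilon)$. Moreover, for each $a=a_v$,
\[
\PP(|X-a|<\tfrac14)=w+O(\varepsilon^{1/4}),\qquad
\E[(X-a)^2;\,|X-a|<\tfrac14]\le\frac{2wa}N+O(\varepsilon).
\]
\end{lem}

\head{Proof:} Let
\[
\Pi(t)=\prod_{b\in\cA}(t-b)^4,\qquad
\Pi_a(t)=\prod_{b\in\cA\setminus\{a\}}\Bigl(\frac{t-b}{a-b}\Bigr)^4 .
\]
Polynomials of degree at most $k$ may be integrated against \eqref{e:target}. This
gives
\begin{gather*}
\E[(1+X^2)\Pi(X)]=O(\varepsilon),\qquad \E\Pi_a(X)=w+O(1/N),\\
\E[(X-a)^2\Pi_a(X)]=wa/N+O(\varepsilon).
\end{gather*}
The first assertion follows from $\Pi(t)\ge16^{-|\cA|}\dist(t,\cA)^4$.

For $|t-a|\ge\frac14$ we have $\Pi_a\le256\,\Pi$. For $|t-a|<\frac14$ we have
$|\Pi_a(t)-1|\le C|t-a|$, with $C=O(1)$. As $\E\dist(X,\cA)=O(\varepsilon^{1/4})$,
the second assertion follows. For the third, use $2\Pi_a(t)\ge1-C^2(t-a)^2$ on the
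same interval, together with the first assertion.\eop

\head{The clock.} Since $X$ is almost an integer, the current state almost
determines the time modulo one. To make this precise, write
$\E_xe^{2\pi iX}=\rho(x)e^{-2\pi i\psi(x)}$ with $\rho(x)\ge0$, and take $\psi=0$ at
the absorbing state. Let $C_0\in[-\frac12,\frac12)$ be congruent to $\psi(\xi_0)$
modulo one. Keep $C$ constant between jumps. At a jump from $x$ to $y$, add to it the
number in $[-\frac12,\frac12)$ congruent to $\psi(y)-\psi(x)$.

The pair $(\xi,C)$ is a Markov chain on the {\bf sites} $z=(x,c)$, with
$c\in\psi(x)+\Z$. Its transitions are invariant under the shifts $z+d=(x,c+d)$,
$d\in\Z$. The final reading $W=C_X$ is an integer. Write $\PP^a=\PP(\,\cdot\mid W=a)$,
with expectation $\E^a$.

\begin{lem}\label{l:clock}
There is an event $\cG$ of probability $1-O(\varepsilon)$ on which
$|C_t-t|\le\frac1{12}$ for all $t\le X$. Moreover, for each $a=a_v$,
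\[
\PP(W\notin\cA)=O(\varepsilon),\qquad\PP(W=a)\ge w/2,\qquad\E^a(X-a)^2\le10T/N .
\]
\end{lem}

\head{Proof:} The martingale $\E[e^{2\pi iX}\mid\mathcal F_t]$ equals
$\rho(\xi_t)e^{2\pi i(t-C_t)}$ for $t\le X$. Let $\cG$ be the event that it stays
within $\frac12$ of $1$. By Lemma \ref{l:mom},
$\E|e^{2\pi iX}-1|^4=O(\varepsilon)$. Doob's inequality then gives
$\PP(\cG^c)=O(\varepsilon)$.

On $\cG$ we have $\dist(t-C_t,\Z)\le\frac1{12}$. The process $t-C_t$ starts in
$[-\frac12,\frac12]$ and its jumps have size at most $\frac12$. So it stays in
$[-\frac1{12},\frac1{12}]$. In particular $|X-W|\le\frac1{12}$ on $\cG$. The
remaining assertions follow from Lemma \ref{l:mom}, the inequalities
$\varepsilon^{1/4}\le qw$, $\varepsilon\le qw/N$ and $a\le2T$, and the bound
\[
\E[(X-a)^2;\cG^c]\le4H^2\,\PP(\cG^c)+\E[X^2;X>2H]=O(\varepsilon).
\]
\eop

\head{Periods.} Put $\beta=qw$. Call a site $z$ {\bf $v$-strong} if it is visited
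with probability at least $\beta$ and $\PP_z(W=a_v)\ge\beta$. Call a pair $z\to z'$
{\bf strong} if the chain started at $z$ visits $z'$ with probability at least
$\beta$. Let $g_x(d)$ be the probability of visiting $z+d$ from a site $z$ with state
$x$. By the strong Markov property, $g_x(d+d')\ge g_x(d)g_x(d')$.

\begin{lem}\label{l:per}
Let $x$ be the state of a $v$-strong site. Let $d,d'$ be positive integers with
$g_x(d)\ge\beta$ and $g_x(d')\ge\beta^2$. Then some $p_l$ with $v\in S_l$ divides
both $d$ and $d'$.
\end{lem}

\head{Proof:} Let $D=d'+id$ with $0\le i\le K$, so that $g_x(D)\ge\beta^{K+2}$. The
chain may reach the strong site, make $j$ loops of length $D$, and then finish as it
would have from that site. Hence, for $0\le j\le UK$,
\[
\PP(W=a_v+jD)\ge\beta^{2+UK(K+2)}=q^L>\PP(W\notin\cA).
\]
So these $UK+1$ numbers $a_v+jD$ lie in $\cA$. Two of them lie in the same
progression $a_{v'}+p_l\Z$, with $v'\in S_l$. Since $p_l>UK$, it follows that $p_l$
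divides $D$. Then $a_v\equiv a_{v'}$ modulo $p_l$, so $v=v'\in S_l$.

Two of the $K+1$ values of $i$ lead to the same $l$. As $p_l>K$, this prime divides
$d$, and hence also $d'$.\eop

Let $V_l$ be the set of states $x$ which carry a $v$-strong site for some $v$, and
which satisfy $g_x(d)\ge\beta$ for some multiple $d$ of $p_l$ with $1\le d\le T$.
Since $T<P^2$, such a $d$ is divisible by only one of our primes. By Lemma
\ref{l:per}, {\bf the sets $V_l$ are disjoint}.

\begin{lem}\label{l:big}
For each $v$ there is an $l$ with $v\in S_l$ and $|V_l|\ge PN/300$.
\end{lem}

\head{Proof:} {\em Step 1: choice of a path.} Put $a=a_v$ and
$r(z)=\E_z[X\mid W=a]$, at the sites where this is defined. Following the method of
Aldous and Shepp \cite{AS}, consider the $\PP^a$-martingale
\[
Y_t=\E^a[X\mid\mathcal F_t]=t\wedge X+r(\xi_t,C_t).
\]
Its jumps are the jumps $\Delta r$ of $r$. By Lemma \ref{l:clock} and Doob's
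inequality,
\[
\E^a\sum(\Delta r)^2\le10T/N,\qquad
\PP^a\bigl(\sup_t|Y_t-a|>\tfrac1{12}\bigr)=O(1/N).
\]

There are $O(N)$ sites with clock in $[-1,T+1]$. They form $O(N^2)$ ordered pairs,
of which $O(N)$ have the same state in both sites. A site which is not $v$-strong is
visited with $\PP^a$-probability at most $\beta/(w/2)=2q$. The same bound holds for
the probability that a pair which is not strong is visited in its order. By Markov's
inequality, there is a path in $\cG\cap\{W=a\}$ with the following properties.
\begin{enumerate}
\item[(i)] $\sum(\Delta r)^2\le20T/N$, and $|Y_t-a|\le\frac1{12}$ for all $t$.
\item[(ii)] Up to time $T$, it visits $O(qN)$ sites which are not $v$-strong.
\item[(iii)] Up to time $T$, it visits in their order $O(qN^2)$ pairs which are not
strong. Only $O(qN)$ of these have the same state in both sites.
\end{enumerate}
Indeed, the first inequality in (i) fails with probability at most $\frac12$. The
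constants may be chosen so that the other requirements fail with total probability
less than $\frac12$. Fix such a path, and note that $X>T$ on it.

{\em Step 2: a window with many sites.} Cut $[0,T]$ into $10^4K$ windows of length
$P/2$. By (i), in at least half of them the sum of $(\Delta r)^2$ is at most $20P/N$.
Call these windows quiet.

Across any window, $r$ decreases by at least $P/2-\frac16\ge P/3$. Consider the
jumps at which $r$ reaches a new minimum within the window. They land on distinct
sites, and their sizes add up to at least $P/3$. By the Cauchy--Schwarz inequality,
the number of sites visited in a quiet window is at least
\[
\frac{(P/3)^2}{20P/N}=\frac{PN}{180}.
\]

For a site $z$ visited by time $T$, let $d(z)$ be the least $d\ge1$ such that $z+d$
is also visited by time $T$, and put $z^+=z+d(z)$. This is undefined for at most $n$
sites, one for each state. When it is defined, $d(z)\le T$ and $z^+$ is visited after
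$z$, because $|C_t-t|\le\frac1{12}$. For the same reason, each site is visited in at
most two windows. So some quiet window contains at most $2n/(5000K)\le PN/2500$ sites
for which $z^+$ is undefined.

Let $Z$ be the set of sites $z$ visited in this window such that $z$ is $v$-strong,
$z^+$ is defined, and $z\to z^+$ is strong. By (ii) and (iii), $|Z|\ge PN/200$.

{\em Step 3: most of these sites have the same period.} By Lemma \ref{l:per},
$d(z)>P$ for every $z\in Z$. Therefore the sites of $Z$ have distinct states, and
every $z^+$ is visited after the end of the window. The map $z\mapsto z^+$ is
injective. So, by (iii), $z'\to z^+$ is strong for all but $O(qN^2)$ pairs
$(z',z)\in Z^2$. By averaging, there is a $z_0\in Z$ such that
\[
z_0\to z^+\quad\text{and}\quad z\to z_0^+
\]
are both strong for at least $PN/300$ sites $z\in Z$.

Let $x_0$ be the state of $z_0$. For such a $z$, following the first pair and then a
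shift of the second gives
\[
g_{x_0}\bigl(d(z)+d(z_0)\bigr)\ge\beta^2,
\qquad\text{while}\qquad g_{x_0}(d(z_0))\ge\beta .
\]
By Lemma \ref{l:per}, some $p_l$ with $v\in S_l$ divides both $d(z_0)$ and $d(z)$.
The index $l$ does not depend on $z$, because $d(z_0)<P^2$. So the states of all
these sites belong to $V_l$.\eop

\head{Proof of Theorem \ref{t:apx}:} By Lemma \ref{l:big}, the sets $S_l$ with
$|V_l|\ge PN/300$ form a cover, so there are at least $\tau$ of them. Since the
$V_l$ are disjoint, $n\ge\tau PN/300$. This completes the proof of
\eqref{e:gap}.\eop

The construction relies on cycles and on a growing number of moments, whereas
Theorem \ref{t:fix} allows neither. The two intermediate cases are not settled here.

\begin{qu}
Can $\ord_a(m)$ be approximated within a constant factor in polynomial time, with
$k$ part of the input? For fixed $k$, can $\ord(m)$ be computed in time polynomial
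in $\ord(m)$ and in the length of $m$?
\end{qu}

\end{document}
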